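# A Radial Method for Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that radial reformulation does not need an objective function. Given a point in the interior of its domain, any maximal monotone operator can be turned into one that is defined everywhere, grows at most linearly, is still maximal monotone, and has the same zeros. Evaluating the new operator takes one line search. Within a natural class, we determine all transformations that preserve monotonicity, and we characterize when ours is Lipschitz. Two methods follow, neither of which uses projections or resolvents. The first handles arbitrary operators. It reaches distance $\delta$ from a point of residual $\epsilon$ in $O(\epsilon^{-2}\log^3(1/\delta))$ line searches, which is optimal for deterministic methods up to logarithms. The second has residual $O(1/k)$ on a class of discontinuous and unbounded operators.

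## 1. Introduction

We consider the problem of finding a zero of a maximal monotone operator $A:\mathbb R^n\rightrightarrows\mathbb R^n$ when an interior point of its domain is available. After a translation, $0\in\operatorname{int}\operatorname{dom}A$. We assume the set of zeros $X^*$ is nonempty. The operator need not be continuous or bounded, and its resolvent is not available. This model includes convex minimization ($A=\partial f$), convex-concave saddle point problems, and variational inequalities ($A=F+N_K$, with $N_K$ the normal cone).

For minimization, Grimmer [8], building on Renegar [16], replaces $f$ by the radial reformulation
$$\gamma_z(x)=\inf\{\gamma>0\mid \gamma f(x/\gamma)\le z\}.$$
This function is convex and Lipschitz, and it is evaluated by a line search. The construction depends on the values of $f$. They locate the point $p=x/\gamma_z(x)$, and they turn $a\in\partial f(p)$ into the subgradient $a/(\langle a,p\rangle-f(p))$. A monotone operator has neither values nor an epigraph. Does it still have a radial reformulation?

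It does. The scalar $\langle a,x\rangle$ can replace the function value, provided we take the perspective of the operator itself.

**Definition 1.1.** Fix a level $h>0$. A *line search* at $x\in\mathbb R^n$ finds $\gamma>0$ and $a$ with
$$a\in A(x/\gamma),\qquad \langle a,x\rangle=h(\gamma-1/\gamma).\tag{1.1}$$
It returns these together with $p=x/\gamma$ and $\zeta=\gamma a$. The *radial reformulation* $A_h(x)$ is the set of all such $\zeta$.

As $\gamma$ grows, the left side of the equation in (1.1) is nonincreasing and the right side is increasing. So this is a monotone equation in one variable. For $A=F+N_K$, solving it requires values of $F$ only inside $K$, and a single normal vector if the root lies on the boundary. As in [8], we treat line searches as exact.

We write $q=\langle a,p\rangle$ throughout, and primes refer to a second point. Call $A$ *radially Lipschitz* if on each bounded subset of its graph there are $L,R>0$ with
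$$\|a-a'\|\le L\|p-p'\|+|q-q'|/R.\tag{1.2}$$
Such an operator may jump or blow up along rays. For example, $F+N_K$ is radially Lipschitz when $F$ and the unit normal of $K$ are Lipschitz (Proposition 2.6).

**Theorem 1.2.** For every $h>0$ and $x\in\mathbb R^n$, system (1.1) has a solution, and $\gamma=\gamma(x)$ is unique. The operator $A_h$ is maximal monotone, has zero set $X^*$, and satisfies $\|\zeta\|\le C(1+\|x\|)$ for some constant $C$. Further, $A_h$ is single-valued and locally Lipschitz for all $h>0$ if and only if $A$ is radially Lipschitz.

Because $A_h$ is monotone, methods for unconstrained monotone problems apply to it directly. Even the plain forward method converges.

**Corollary 1.3.** Let $x_{i+1}=x_i-\alpha_i\zeta_i$ with $\zeta_i\in A_h(x_i)$, where $\alpha_i>0$, $\sum\alpha_i=\infty$ and $\sum\alpha_i^2<\infty$. Let $\bar x_k=\sum_{i\le k}\alpha_ix_i/\sum_{i\le k}\alpha_i$. Then the points $\bar x_k/\gamma(\bar x_k)\in\operatorname{dom}A$ converge to a zero of $A$.

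Our rates use constants $0<R\le D$ and $H>0$ such that
$$\operatorname{dist}(0,X^*)\le D,\qquad \langle a,u-p\rangle\le H\quad\text{whenever }\|u\|\le R,\ \|p\|\le10D,\ a\in A(p).\tag{1.3}$$
Such constants always exist. For small $R$, the operator is defined and bounded by some $G>0$ on the ball of radius $R$, and monotonicity gives (1.3) with $H=11GD$. In the setting of [8], where $f\le0$ on that ball and $f^*=\min f$, the subgradient inequality gives $H=|f^*|$. We measure residuals relative to $H/D$.

> **Algorithm 1** (Radial Forward Method). Input: $D,R,H$ and $\epsilon,\delta\in(0,1]$.
>
> 1. Set $h=H$, $J=\lceil\log_2(400D/(R\delta^2))\rceil$ and $\eta=(\epsilon R/(24JD))^2$.
> 2. Set $x=c_0=0$ and $\lambda_0=\epsilon H/(JD^2)$.
> 3. For $j=0,\dots,J-1$:
>    - Repeat $\lceil3/\eta\rceil$ times: select $\zeta\in A_h(x)$ and set $x:=x-\eta(\zeta/\lambda_j+x-c_j)$.
>    - Set $c_{j+1}=(c_j+x)/2$ and $\lambda_{j+1}=2\lambda_j$.
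> 4. Return $p=x/\gamma(x)$.

**Theorem 1.4.** Let $A$ be any maximal monotone operator with $0\in\operatorname{int}\operatorname{dom}A$ that satisfies (1.3). Algorithm 1 uses at most
$$1800\,J^3\,\frac{D^2}{R^2}\,\frac1{\epsilon^2}$$
line searches. It returns $p\in\operatorname{dom}A$ such that some $\hat p$ and $\hat a\in A(\hat p)$ have
$$\|p-\hat p\|\le\delta D\quad\text{and}\quad\|\hat a\|\le\epsilon H/D.\tag{1.4}$$

A nearby point $\hat p$ is the usual way to measure the residual of a discontinuous operator. Here its distance enters the cost only through a logarithm. The remaining factor has the form of the bound in [8, Theorem 1.4], and it cannot be improved.

**Theorem 1.5.** Let $D\ge6R$, $\epsilon\le1/4$, $\delta\le\epsilon R/D$ and $d=\lfloor(D/(14R\epsilon))^2\rfloor$. Consider a deterministic method on $\mathbb R^{d+1}$ that makes fewer than $d$ line searches, at levels of its choice. Then for some $A$ satisfying (1.3) and some valid answers to these line searches, its output fails (1.4).

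For radially Lipschitz operators we obtain a faster rate at the iterates themselves, with no knowledge of any problem constant.

> **Algorithm 2** (Radial Extragradient Method). Input: any $h>0$ and $\alpha_0>0$.
>
> 1. Set $x_0=0$, $S_0=0$ and $\alpha=\alpha_0$. Select $\zeta_0\in A_h(0)$.
> 2. For $k=0,1,\dots$:
>    - Set $S_{k+1}=S_k+\alpha$ and $\theta=S_k/S_{k+1}$.
>    - Set $y=\theta(x_k-\alpha\zeta_k)$ and select $\xi\in A_h(y)$.
>    - Set $x_{k+1}=\theta x_k-\alpha\xi$. A line search there gives $p_{k+1},a_{k+1},\zeta_{k+1}$.
>    - If $2\alpha\|\zeta_{k+1}-\xi\|>\|x_{k+1}-y\|$, halve $\alpha$ and redo this iteration.

**Theorem 1.6.** If $A$ is radially Lipschitz, Algorithm 2 produces $a_k\in A(p_k)$ with $\|a_k\|=O(1/k)$. More precisely, suppose (1.3) holds, $h\ge H$, and (1.2) holds on the part of the graph where $\|p\|\le10D$ and $q<h$. Then
$$\|a_k\|\le\frac{12\Lambda D}{k},\qquad \Lambda=\max\left\{\frac1{4\alpha_0},\ 2L+\frac{(10LD+6h/R)^2}{h}\right\},$$
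and $k$ iterations use at most $2k+1+2\log_2(4\Lambda\alpha_0)$ line searches.

The order $1/k$ is optimal. For an affine operator, a line search at $x$ is determined by $A(0)$ and $A(x)$. In high dimension, deterministic methods that evaluate an affine monotone operator $k$ times have worst-case residual $\Omega(LD/k)$ [21].

Section 1.1 discusses earlier work. Section 2 develops the properties of $A_h$ and proves Theorem 1.2. Section 3 proves the remaining results.

### 1.1. Comparison to Previous Results

Radial methods have been extended to a duality theory [9], to smooth and strongly convex sets [12], and to several reference points [19]. These works all transform an objective function or a set. We know of no earlier radial reformulation of monotone operators.

The closest construction is the homogeneous model of Andersen and Ye [2]. They show that $(x,\tau)\mapsto(\tau F(x/\tau),-\langle F(x/\tau),x\rangle)$ is monotone, and they apply an interior point method to it. One can view $A_h$ as adding $h(\tau-1/\tau)$ to the last component and then eliminating $\tau$. Lemma 2.1 is a form of their computation. The new observation is that this elimination removes the constraints, the unbounded growth and, under (1.2), the discontinuities. The Yosida approximation also regularizes an operator without changing its zeros, but each evaluation solves an $n$-dimensional inclusion.

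Nemirovski, Onn and Rothblum [15] treat unbounded operators on bounded domains with a separation oracle, and $H$ is a version of their variation. With subgradient steps (see [18]), this approach brings the gap $\sup_{v\in A(u)}\langle v,x-u\rangle$ below $\epsilon H$ in $O(D^2/(R\epsilon)^2)$ steps. Other projection-free approaches use gauges in online learning [14] or linear minimization oracles [10]; see also [7]. The standard conversion from a gap to (1.4), by one resolvent step, needs a gap of $\epsilon\delta H$. It therefore costs $O(D^2/(R\epsilon\delta)^2)$ steps. Theorem 1.4 replaces $\delta^{-2}$ by a logarithmic factor. When $\delta=\epsilon$, this improves $\epsilon^{-4}$ to nearly $\epsilon^{-2}$.

A residual of $O(1/k)$ is known for Lipschitz operators [11, 21], and for their sums with operators whose resolvent is available [4]. For an explicitly given smooth constraint, one can come within logarithmic factors of this rate through multipliers [13] or approximate projections [20]. Theorem 1.6 needs no such splitting of $A$, evaluates it only on its domain, and has no logarithmic factor. It does not cover corners of the domain, for which Theorem 1.4 applies.

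The iterations that we run on $A_h$ adapt known ones. Algorithm 1 uses Allen-Zhu's recursive regularization [1], which was applied to Lipschitz convex functions in [6] and to smooth minimax problems in [5]. Algorithm 2 is a variable-step form of the method of Lee and Kim [11].

## 2. Preliminaries

We use the following facts about maximal monotone operators [17, Chapter 12].

- They have closed graphs and convex values, and are locally bounded on the interior of their domains. On $\mathbb R$, their domains are intervals.
- A sum of two is maximal if one domain meets the interior of the other. Similarly, $T^*AT$ is maximal if the range of the linear map $T$ meets $\operatorname{int}\operatorname{dom}A$.
- If strongly monotone, they have exactly one zero.

Dividing (1.1) by $\gamma$ gives
$$q=h(1-\gamma^{-2}),\qquad\text{and hence}\qquad\gamma^2=1+\langle\zeta,x\rangle/h.\tag{2.1}$$
So the graph of $A_h$ is the image of the part of the graph of $A$ with $q<h$ under the map
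$$(p,a)\mapsto\frac{(p,a)}{\sqrt{1-\langle a,p\rangle/h}}.$$

**Lemma 2.1.** Any two line searches at level $h$ satisfy
$$\langle\zeta-\zeta',x-x'\rangle\ge h(\gamma-\gamma')^2.$$

*Proof.* Since $\langle a,p'\rangle+\langle a',p\rangle=q+q'-\langle a-a',p-p'\rangle$, we have the identity
$$\langle\gamma a-\gamma'a',\gamma p-\gamma'p'\rangle=\gamma\gamma'\langle a-a',p-p'\rangle+(\gamma-\gamma')(\gamma q-\gamma'q').\tag{2.2}$$
The first term is nonnegative. By (2.1), the second equals $h(\gamma-\gamma')^2(1+1/(\gamma\gamma'))$. ∎

Scaling the point and the value by the same factor is forced. The next result is not needed for our rates, but it explains Definition 1.1.

**Proposition 2.2.** Let $n\ge2$, $I\subseteq\mathbb R$ and $\alpha,\beta:I\to(0,\infty)$. The map $(p,a)\mapsto(\alpha(q)p,\beta(q)a)$, defined for $q\in I$, sends all monotone sets to monotone sets if and only if $\beta/\alpha$ is constant and $\{(\alpha(q),q\alpha(q))\mid q\in I\}$ is a monotone subset of $\mathbb R^2$.

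*Proof.* Sufficiency follows from (2.2). For necessity, fix $q,q'\in I$ and $s\in\mathbb R$. Take
$$p=e_1,\quad p'=e_2,\quad a=qe_1+se_2,\quad a'=(q+q'-s)e_1+q'e_2.$$
Then $\langle a-a',p-p'\rangle=0$, so the images must satisfy
$$\alpha\beta q+\alpha'\beta'q'-\alpha'\beta s-\alpha\beta'(q+q'-s)\ge0.$$
As $s$ is arbitrary, $\alpha'\beta=\alpha\beta'$. The inequality then reduces to $(\alpha-\alpha')(\alpha q-\alpha'q')\ge0$. ∎

Propositions 2.3 and 2.5 below together prove Theorem 1.2.

**Proposition 2.3.** System (1.1) is always solvable, and $\gamma(x)$ is unique and continuous. The operator $A_h$ is maximal monotone, grows at most linearly, and has zero set $X^*$.

*Proof.* Fix $x$. The operator $m(s)=\{\langle a,x\rangle\mid a\in A(sx)\}$ is maximal monotone on $\mathbb R$, with $0$ interior to its domain. The function $h(s-1/s)$ on $(0,\infty)$ is maximal and strongly monotone. Their sum therefore has a zero $s$, and $\gamma=1/s$ solves (1.1). Lemma 2.1 shows that $A_h$ is monotone and, taking $x=x'$, that $\gamma$ is unique. If $a=0$ then $\gamma=1$, so $A$ and $A_h$ have the same zeros.

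Choose $r,G$ so that $A$ is defined and bounded by $G$ on the ball of radius $r$. Monotonicity gives $\langle a,u-p\rangle\le G(r+\|p\|)$ for $\|u\|\le r$. Maximizing over $u$, using $q<h$, and multiplying by $\gamma$ gives
$$r\|\zeta\|\le\gamma(h+Gr)+G\|x\|.$$
Either $\gamma\le\|x\|/r$, or else $\|p\|<r$ and (1.1) gives $\gamma\le1+G\|x\|/h$. This proves linear growth.

Lemma 2.1 now shows that $\gamma(\cdot)$ is continuous. It follows that $A_h$ has a closed graph. Its values are convex, because (1.1) is linear in $a$. Suppose $w\notin A_h(x)$. Choose $e$ with $\langle\zeta-w,e\rangle<0$ for all $\zeta\in A_h(x)$, and take $\zeta_k\in A_h(x+e/k)$. A subsequence converges to an element of $A_h(x)$, so $\langle\zeta_k-w,e\rangle<0$ for some $k$. Thus $(x,w)$ cannot be added to the graph, and $A_h$ is maximal. ∎

Under (1.3), these bounds become explicit.

**Lemma 2.4.** If (1.3) holds, $h\ge H$ and $\|x\|\le7D$, then $\gamma\ge1/\sqrt2$, $\|p\|\le10D$ and $\|a\|\le2h/R$.

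*Proof.* Suppose $\gamma<1/\sqrt2$. The domain of $m$ is an interval containing $0$ and $1/\gamma$, so there is some $b\in A(\sqrt2x)$. Monotonicity gives $\langle b,x\rangle\le\langle a,x\rangle<-h/\sqrt2$. Then $\langle b,0-\sqrt2x\rangle>H$, contradicting (1.3). Hence $\gamma\ge1/\sqrt2$ and $\|p\|\le10D$. Maximizing over $u$ in (1.3) gives $R\|a\|\le q+H\le2h$. ∎

Next we show that the right side of Lemma 2.1 pays for the radial term in (1.2).

**Proposition 2.5.** Suppose two line searches with $\gamma\le\gamma'$ satisfy (1.2). Then
$$\|\zeta-\zeta'\|\le(2L+B^2/h)\|x-x'\|,\qquad B=L\|p'\|+\|a'\|+\frac{2h}{R\gamma\gamma'}.\tag{2.3}$$
Moreover, $A$ is radially Lipschitz if and only if $A_h$ is single-valued and locally Lipschitz for every $h>0$.

*Proof.* We have
$$\zeta-\zeta'=\gamma(a-a')+(\gamma-\gamma')a',\qquad\gamma(p-p')=x-x'-(\gamma-\gamma')p'.$$
By (2.1),
$$\gamma|q-q'|=h|\gamma-\gamma'|\frac{\gamma+\gamma'}{\gamma\gamma'^2}\le\frac{2h|\gamma-\gamma'|}{\gamma\gamma'}.$$
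Combining these with (1.2) gives $\|\zeta-\zeta'\|\le L\|x-x'\|+B|\gamma-\gamma'|$. By Lemma 2.1,
$$B|\gamma-\gamma'|\le B\sqrt{\|\zeta-\zeta'\|\|x-x'\|/h}\le\tfrac12\|\zeta-\zeta'\|+\frac{B^2}{2h}\|x-x'\|.$$
This proves (2.3).

When $x$ ranges over a ball, $\gamma(x)$ stays in a compact subset of $(0,\infty)$ and $(p,a)$ stays bounded. So if $A$ is radially Lipschitz, (2.3) shows that $A_h$ is single-valued and Lipschitz on that ball.

Conversely, fix a bounded subset of the graph of $A$ and take $h>2\sup|q|$ over it. On this subset, $\gamma=(1-q/h)^{-1/2}$, $1/\gamma$ and $x=\gamma p$ are bounded Lipschitz functions of $(p,q)$. If $A_h$ is locally Lipschitz, then $a=A_h(x)/\gamma$ is also a Lipschitz function of $(p,q)$, which is (1.2). ∎

Finally, we give a source of examples.

**Proposition 2.6.** Let $F:\operatorname{dom}A\to\mathbb R^n$ and $\nu:\Sigma\to\mathbb R^n$ be Lipschitz on bounded sets, where $\Sigma\subseteq\mathbb R^n$, $\langle\nu(p),p\rangle=1$ and $\|\nu\|\le1/R$. Suppose each $a\in A(p)$ has the form $F(p)+\mu\nu(p)$ with $\mu\ge0$ if $p\in\Sigma$, and equals $F(p)$ otherwise. Then $A$ is radially Lipschitz. Where $\|p\|\le\rho$ and $q<h$, inequality (1.2) holds with
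$$L=L_F+(L_F\rho+G_F)/R+(h+G_F\rho)L_\nu.$$
Here $L_F,L_\nu$ are the Lipschitz constants, and $G_F$ bounds $\|F\|$, on the ball of radius $\rho$.

*Proof.* Set $\mu=0$ off $\Sigma$. Then $\mu=q-\langle F(p),p\rangle$ everywhere. Thus $\mu\le h+G_F\rho$ and
$$|\mu-\mu'|\le|q-q'|+(L_F\rho+G_F)\|p-p'\|.$$
The claim follows by substituting these into
$$\|a-a'\|\le L_F\|p-p'\|+|\mu-\mu'|/R+\min\{\mu,\mu'\}L_\nu\|p-p'\|.\qquad∎$$

For $F+N_K$, where $K$ contains the ball of radius $R$ and has a Lipschitz unit normal $\mathbf n$, take $\Sigma=\partial K$ and $\nu=\mathbf n/\langle\mathbf n,p\rangle$.

The proposition also covers $F+\partial(\psi\circ c)$. Here $c$ is convex with Lipschitz gradient and negative on the ball of radius $R$, and $\psi$ is any closed convex function vanishing on $(-\infty,0]$. Take $\Sigma=\{c\ge0\}$ and $\nu=\nabla c/\langle\nabla c,p\rangle$. The constants do not depend on $\psi$, however steep or nonsmooth it is.

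## 3. Analysis of Convergence

Throughout, $x^*$ is a zero of $A$ of least norm. By Theorem 1.2, it is also a zero of $A_h$.

### 3.1. Proof of Corollary 1.3

Monotonicity and linear growth give, for some constant $C'$,
$$\|x_{i+1}-x^*\|^2\le\|x_i-x^*\|^2+\alpha_i^2\|\zeta_i\|^2\le(1+C'\alpha_i^2)\|x_i-x^*\|^2+C'\alpha_i^2.$$
So the iterates are bounded and $\sum\alpha_i^2\|\zeta_i\|^2<\infty$. Bruck's ergodic theorem [3] states that under this condition and $\sum\alpha_i=\infty$, the weighted averages of forward iterates of a maximal monotone operator converge to a zero, if one exists. Since $\gamma(\cdot)$ is continuous and equals $1$ on $X^*$, the points $\bar x_k/\gamma(\bar x_k)$ have the same limit. ∎

### 3.2. Proof of Theorem 1.4

Let $z_j$ be the zero of $A_h+\lambda_j(\,\cdot-c_j)$, and put $v_j=\lambda_j(c_j-z_j)\in A_h(z_j)$. Let $r_j=2^{-j}D$ and $M=2H/R$. We show by induction that stage $j$ begins with
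$$\|x-z_j\|\le r_j,\qquad\|z_j\|+r_j\le2D,\qquad\|v_j\|\le\lambda_0D(1+j/2),\tag{3.1}$$
and ends with $\|x-z_j\|\le r_j/2$.

For $j=0$, monotonicity gives $\langle-\lambda_0z_0,z_0-x^*\rangle\ge0$. So $\|z_0\|\le D$, and (3.1) holds.

Now assume (3.1) for some $j<J$. Since $J\ge3$,
$$\|v_j\|\le\tfrac23J\lambda_0D=\tfrac23\,\epsilon H/D.\tag{3.2}$$
Then (2.1) gives $\gamma(z_j)\le2$. Consider any $x$ with $\|x-z_j\|\le r_j$, and write $\Delta=\gamma(x)-\gamma(z_j)$. Lemma 2.4 gives $\|\zeta\|\le\gamma(x)M$, and (3.2) gives $\|v_j\|\le M$. Hence
$$\|\zeta-v_j\|\le M(|\Delta|+3).\tag{3.3}$$

The next iterate satisfies $x^+-z_j=(1-\eta)(x-z_j)-(\eta/\lambda_j)(\zeta-v_j)$. By Lemma 2.1 and (3.3),
$$\|x^+-z_j\|^2\le(1-\eta)^2\|x-z_j\|^2-\frac{2(1-\eta)\eta H}{\lambda_j}\Delta^2+\frac{\eta^2M^2}{\lambda_j^2}(2\Delta^2+18).$$
Our parameters satisfy $\eta M^2=\lambda_0^2D^2/144$. Thus $\eta M^2/\lambda_j\le H/144\le(1-\eta)H$, and the terms in $\Delta^2$ have a nonpositive sum. What remains is
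$$\|x^+-z_j\|^2\le(1-\eta)\|x-z_j\|^2+\eta r_j^2/8.$$
So all iterates of the stage stay within $r_j$ of $z_j$. The last one has $\|x-z_j\|^2\le(e^{-3}+1/8)r_j^2\le r_j^2/4$.

For this last iterate, the updates of $c_j$ and $\lambda_j$ give
$$x-z_j=\frac{v_{j+1}-v_j}{\lambda_j}+2(z_{j+1}-z_j).$$
The two terms on the right have a nonnegative inner product, since $A_h$ is monotone. Therefore
$$\|v_{j+1}-v_j\|\le\lambda_0D/2,\qquad\|z_{j+1}-z_j\|\le r_j/4,\qquad\|x-z_{j+1}\|\le r_j/2.$$
These imply (3.1) for $j+1$.

Now take $j=J-1$, let $x$ be the final iterate, and set $(\hat p,\hat a)=(z_j,v_j)/\gamma(z_j)$. This pair lies in the graph of $A$. Lemma 2.4 and (3.2) give $\|\hat a\|\le\epsilon H/D$ and $\|\hat p\|\le2\sqrt2D$.

Put $s=2^{1-J}D/R$, so that $s\le\delta^2/200$. Since $\|x-z_j\|\le2^{-J}D$, Lemma 2.1 and (3.3) give $\Delta^2\le s(|\Delta|+3)$. Hence $|\Delta|\le3\sqrt s$, and
$$\|p-\hat p\|=\frac{\|x-z_j-\Delta\hat p\|}{\gamma(x)}\le\sqrt2\left(\frac s2+6\sqrt{2s}\right)D\le13\sqrt s\,D\le\delta D.$$
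The number of line searches is $J\lceil3/\eta\rceil+1\le1800J^3D^2/(R\epsilon)^2$. ∎

### 3.3. Proof of Theorem 1.5

We use the classical resisting oracle with hidden signs. Write $x=(s,w)\in\mathbb R\times\mathbb R^d$ and $e_0=(1,0)$. Put $b=D/3$ and $g=H/D$. For $\sigma\in\{\pm1\}^d$, define
$$\varphi(w)=\max_i\sigma_iw_i,\qquad\kappa(x)=\max\left\{\frac{\|w\|}b,\ -\frac sb,\ \frac sb+\frac{\varphi(w)}{2R}\right\}.$$
Let $K=\{\kappa\le1\}$ and $A=-ge_0+N_K$.

Since $b\ge2R$, the set $K$ contains the ball of radius $R$. Our assumptions give $\sqrt d\ge b/(2R)$, and $\varphi(w)\ge-\|w\|/\sqrt d$. Hence $|s|\le2b$ on $K$. So $K$ is compact and lies in the ball of radius $D$, and $A$ has a zero there. For $\|u\|\le R$ and $a\in A(p)$, we have $\langle a,u-p\rangle\le g(2b+R)\le H$. Thus (1.3) holds.

Because $\kappa$ is positively homogeneous, a line search at $x$ can be answered from $\kappa(x)$ and one element of $\partial\kappa(x)$. Given a query, choose an index $i$ that maximizes $|w_i|$ among those whose sign is not yet fixed. Fix $\sigma_i$ so that $\sigma_iw_i\ge0$. Then $\varphi(w)\ge0$, and this maximum is attained at an index with a fixed sign. So we can give an answer that is valid for every choice of the remaining signs. After fewer than $d$ queries, we treat the output $p=(s,w)$ in the same way, which ensures $\varphi(w)\ge0$.

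Suppose (1.4) holds with $\hat p=(\hat s,\hat w)$. Then $\varphi(\hat w)\ge-\delta D\ge-b/(2\sqrt d)$. The normal cone formula gives
$$\hat a=\left(-g+\frac\mu b-\mu',\ \frac{\mu}{2R}\omega+\lambda\hat w\right),$$
where $\mu,\mu',\lambda\ge0$, $\omega\in\partial\varphi(\hat w)$, and $\lambda=0$ unless $\|\hat w\|=b$. Since $\|\hat a\|\le g/4$, the first coordinate forces $\mu\ge gb/2$.

We have $\|\omega\|^2\ge1/d$ and $\langle\omega,\hat w\rangle=\varphi(\hat w)$. With $t=2R\lambda/\mu$, this gives
$$\|\omega+t\hat w\|^2\ge\frac1d-\frac{tb}{\sqrt d}+t^2b^2\ge\frac3{4d}.$$
Therefore
$$\|\hat a\|\ge\frac{gb}{4R}\sqrt{\frac3{4d}}>\frac{gD}{14R\sqrt d}\ge\epsilon g,$$
contradicting (1.4). ∎

### 3.4. Proof of Theorem 1.6

Let $\Lambda\ge1/(4\alpha_0)$ be a Lipschitz constant of $A_h$ on the ball of radius $7D$. One exists by Theorem 1.2. Under the quantitative hypotheses, Lemma 2.4 gives $B\le10LD+6h/R$ in (2.3), so the stated $\Lambda$ is valid.

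Define
$$u_k=S_k\zeta_k,\qquad V_k=\langle u_k,x_k\rangle+\tfrac12\|u_k\|^2.$$
We show by induction that $V_k\le0$ and $\|x_k\|\le4D$. Both hold for $k=0$. Since $\langle u_k,x_k-x^*\rangle\ge0$, the inequality $V_k\le0$ implies
$$\|u_k+x^*\|\le D.\tag{3.4}$$

First consider any trial step at iteration $k$. The point $y=\theta x_k-(1-\theta)u_k$ has norm at most $4D$, so $\|\xi\|\le\Lambda\|y-x^*\|\le5\Lambda D$. If $\alpha\le1/(2\Lambda)$, then $\|x_{k+1}\|\le7D$ and the step is accepted. Hence $\alpha\ge1/(4\Lambda)$ throughout, and there are at most $\log_2(4\Lambda\alpha_0)$ rejections in total. Each trial uses two line searches, which gives the stated count.

Now consider the accepted step, and put $w=S_{k+1}\xi$. Then
$$x_{k+1}=\theta x_k-(1-\theta)w.\tag{3.5}$$
Since $x_{k+1}-y=-\alpha(\xi-\theta\zeta_k)$, acceptance means
$$\|u_{k+1}-w\|\le\tfrac12\|u_k-w\|.\tag{3.6}$$
By (3.5), $x_{k+1}-x_k=-(1-\theta)(x_k+w)$. Monotonicity of $A_h$ then gives $\langle\zeta_{k+1}-\zeta_k,x_k+w\rangle\le0$. Multiplying by $S_k=\theta S_{k+1}$ and using $\theta(x_k+w)=x_{k+1}+w$, we obtain
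$$\langle u_{k+1},x_{k+1}+w\rangle\le\langle u_k,x_k+w\rangle.$$
Together with (3.6), this yields
$$V_{k+1}-V_k\le\tfrac12\|u_{k+1}-w\|^2-\tfrac12\|u_k-w\|^2\le0.$$

So (3.4) holds for both $k$ and $k+1$. By (3.6) and the triangle inequality, $\|u_{k+1}-w\|\le\|u_{k+1}-u_k\|\le2D$. Thus $\|w\|\le4D$, and (3.5) gives $\|x_{k+1}\|\le4D$. This completes the induction.

Finally, (3.4) gives
$$\|\zeta_k\|\le\frac{2D}{S_k}\le\frac{8\Lambda D}k.$$
The function $\gamma(\cdot)$ has a positive lower bound on the ball of radius $4D$, so $\|a_k\|=\|\zeta_k\|/\gamma(x_k)=O(1/k)$. When $h\ge H$, Lemma 2.4 gives $\gamma(x_k)\ge1/\sqrt2$, and hence $\|a_k\|\le12\Lambda D/k$. ∎
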